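\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\sf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\bf \Large Inferring a Random Kinetic Ising Network\\[1mm] with Almost All Units Hidden}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\subsection*{Abstract}
We consider a synchronous kinetic Ising network of $N$ units with no biases and independent Gaussian couplings of variance $g^2/N$, where $g$ and $N$ are known. Only $N^\gamma$ units are visible, and the data are $R$ windows of fixed length from independent runs. For every $g>0$ and $0<\gamma<1$ we give a polynomial-time algorithm that learns the whole network from $R=N^{2/\gamma+6}$ windows. It finds the couplings among the visible units and those to, from and among the hidden ones, up to relabelings and sign changes of the latter, with arbitrarily small relative mean square error. For $1/d<\gamma<1/(d-1)$, $d=3,5,\dots$, we determine the exact exponent of the amount of data needed when computation is unlimited: $R=N^{1+2d(1-\gamma)}$. Below this exponent no estimate of the hidden-to-hidden couplings is asymptotically better than zero. The exponent jumps at $\gamma=1/3,1/5,\dots$. For $g\le1/3$ the learning results also hold for one long run.

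\section{Introduction}

A multi-electrode experiment samples a very small part of the circuit that generates the recorded spikes. One would like to know how much of that circuit can be reconstructed, and from how much data. Tyrcha and Hertz \cite{TH} formulated this problem for the kinetic Ising model and derived learning rules for the couplings of unrecorded units. Their exact rules require exponentially large sums, and their numerical work was confined to networks without hidden-to-hidden connections. They saw no hope of modeling the unrecorded neurons individually when these far outnumber the recorded ones. They also found that the errors on hidden couplings fall very slowly with the data length, and asked how this behavior depends on the numbers of visible and hidden units.

For fully observed networks there are accurate mean field inversions \cite{RH,MS}. With hidden units, TAP and message-passing algorithms have been developed \cite{DR,BHTR}, and the error in inferring hidden states from known couplings has been calculated with replicas \cite{BO}. These algorithms come without a guarantee of recovery. Ignoring the hidden units leaves errors that do not vanish with more data \cite{DB,Brinkman}. Rigorous algorithms exist for other latent-variable models, such as sparse ferromagnetic Boltzmann machines \cite{BKM}, and for the graph among the observed sites of a sparse Glauber dynamics \cite{GMM}. They do not reconstruct a dense recurrent hidden network.

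Here we show that, for Gaussian couplings of any strength, $N^\gamma$ visible units are enough to learn the entire network in polynomial time from short windows of independent runs. For $\gamma<1/2$ we also bound the number of windows from below, and on an infinite sequence of intervals of $\gamma$ we attain this bound with an inefficient estimator. The idea is that each unit, visible or not, has a characteristic profile of correlations with the recorded ones. These profiles can be extracted from high-order cumulants and then used as probes for the couplings.

Several ingredients have precedents. Diagrammatic expansions of neural correlations appear in \cite{JHR,Ocker,Clark,WM}, and backward expansions of mean field particle systems in \cite{DPR}. Tree polynomials dominate iterative algorithms on random matrices \cite{JP}, and our norm bound for them is a special case of the theory of graph matrices \cite{AMP}. The use of cumulants to find more sources than sensors comes from blind source separation \cite{FOOBI}. Our tensor decomposition follows \cite{MSS,SS}, and raising the order of a tensor before decomposing it was done in \cite{HSS}. In a recurrent network the sources are not independent, and the terms due to their dependence are as large as the signal. Much of our work goes into identifying and removing these terms.

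\section{Networks with few visible units}

\subsection{Model}

There are $N_v$ visible units $s$ and $N_h=N-N_v$ hidden units $\sigma$. The state $x=(s,\sigma)\in\{\pm1\}^N$ evolves according to
\begin{equation}
P[x(t+1)|x(t)]=\prod_a\frac{1+x_a(t+1)\tanh (Wx(t))_a}{2},\qquad
W=\begin{pmatrix}J&K\\ L&M\end{pmatrix}.
\end{equation}
As in \cite{DR,BO}, the entries of $W$ are independent and normal with mean zero and variance $g^2/N$. We assume that $g$ and $N$ are known.

A run starts from a uniformly random state and evolves unobserved for $t_0$ steps, where $t_0\to\infty$ and $t_0=N^{o(1)}$. The visible units are then recorded at the times $t_0,\dots,t_0+w-1$, with $w\ge3$ fixed. We call this record a \emph{window}. The data are $R$ windows from independent runs of the same network.

\subsection{Objective and results}

Permuting the hidden units or changing their signs does not affect the data. We therefore say that an estimator \emph{learns the network to accuracy $\varepsilon_0$} if, with probability tending to one, there is such a relabeling after which
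\[
\|\hat J-J\|_F\le\varepsilon_0\|J\|_F ,
\]
and the same inequality holds for $K$, $L$ and $M$. The probability is over $W$, the data and the randomness of the estimator.

\begin{theorem}\label{poly}
Fix $g>0$, $0<\gamma<1$ and $\varepsilon_0>0$, and let $N^\gamma\le N_v\le N/2$. A randomized algorithm learns the network to accuracy $\varepsilon_0$ from $\lceil N^{2/\gamma+6}\rceil$ windows, in time polynomial in $N$. The degree of the polynomial depends on $\gamma$.
\end{theorem}

\begin{theorem}\label{sharp}
Fix $g>0$ and $0<\gamma<1/2$, and let $N_v=\lceil N^\gamma\rceil$ and $R=\lceil N^\xi\rceil$.

(a) Let $d$ be the least odd integer greater than $1/\gamma$. If $\xi>1+2d(1-\gamma)$, the network can be learned to any fixed accuracy, by an estimator that need not be efficient.

(b) If $\xi<1+2\lceil1/\gamma\rceil(1-\gamma)$, every estimator satisfies
$\E\min\|\hat M-M\|_F^2\ge(1-o(1))\,\E\|M\|_F^2$, where the minimum is over relabelings.
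\end{theorem}

The two exponents coincide for $1/d<\gamma<1/(d-1)$ with $d$ odd. For example, the threshold is $N^7/N_v^6$ for $1/3<\gamma<1/2$. As $\gamma$ decreases through $1/d$, the exponent jumps from $2d-1$ to at least $2d+1-2/d$. The exponent in (b) is always at least $2/\gamma-1$, so for $\gamma<1/2$ the one in Theorem \ref{poly} is optimal up to an additive constant.

Below, $\epsilon$ is an arbitrarily small positive constant, $C$ is a constant independent of $N$, and $N$ is large. For matrices, $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_4$ are the operator, nuclear and Schatten-4 norms. We often use hypercontractivity: for $p\ge2$, the $L^p$ norm of a polynomial of degree $D$ in independent Gaussians or uniform signs is at most $(p-1)^{D/2}$ times its $L^2$ norm \cite{OD}. With $Dz$ the standard Gaussian measure, we put
\begin{equation}
\tau(y)=\int Dz\,\tanh(gz+y),\qquad \lambda=g\tau'(0)=\int Dz\,z\tanh(gz).
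\end{equation}
Thus $0<\lambda<\sqrt{2/\pi}$. The inequality $\lambda<1$ is what lets us treat every $g$.

\section{Tree expansion of the cumulants}

\subsection{Averaging over the couplings}

Consider a fixed number of runs, or replicas, which are independent given the couplings. They are divided into groups. Either all groups use $W$, or there are two groups and the second uses $W^\rho=\rho W+\sqrt{1-\rho^2}\,\tilde W$, where $\tilde W$ is an independent copy and $0\le\rho\le1$.

An \emph{index} $\nu=(r,t)$ is a replica and a time, and $\nu^-=(r,t-1)$. There are $m=N^{o(1)}$ indices. Let $X_a=(X_{a\nu})_\nu$ be the history of unit $a$. For a set $U$ of indices put $X_{a,U}=\prod_{\nu\in U}X_{a\nu}$ and $\bar X_U=N^{-1}\sum_aX_{a,U}$. The overlaps are $Q_{\nu\nu'}=N^{-1}\sum_aX_{a\nu}X_{a\nu'}$. Set $\rho_{\nu\nu'}=1$ if the two replicas use the same matrix and $\rho_{\nu\nu'}=\rho$ otherwise. The rows of $W$ are independent, so the averaged law of the histories is exactly
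\begin{equation}\label{annealed}
P[X]=\prod_a2^{-m}\langle{\cal L}(X_a,h)\rangle_Q,\qquad
{\cal L}(x,h)=\prod_{\nu:\,t\ge1}(1+x_\nu\tanh h_{\nu^-}),
\end{equation}
where $\langle\cdot\rangle_Q$ averages over a centered Gaussian $h$ with covariance $g^2\rho_{\nu\nu'}Q_{\nu\nu'}$.

The same formula holds for histories up to any time. Hence the units at time $t$ are independent given all earlier spins. For a nonempty set $S$ of indices at time $t\ge1$, the conditional mean of $X_{a,S}$ is $\mu_S(X_a,Q)$, where
\[
\mu_S(x,Q)=\Big\langle{\cal L}_{<t}(x,h)\prod_{\nu\in S}\tanh h_{\nu^-}\Big\rangle_Q\Big/\langle{\cal L}_{<t}(x,h)\rangle_Q
\]
and ${\cal L}_{<t}$ contains the factors with times before $t$.

Differentiating a Gaussian average in an off-diagonal overlap inserts $g^2\rho_{\nu\nu'}\partial_{h_\nu}\partial_{h_{\nu'}}$. Each derivative of $1\pm\tanh h$ is bounded by a constant times $1\pm\tanh h$. So the $Q$-derivatives of $\mu_S$ of any fixed order are bounded, uniformly in $m$ and $Q$. Taylor expansion about $Q=I$ gives
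\begin{equation}\label{taylor}
\mu_S=\sum_{1\le|G|\le p_0}b_{S,G}\;x_{S\triangle\partial G}\prod_{\{\nu,\nu'\}\in G}\rho_{\nu\nu'}Q_{\nu^-\nu'^-}+O\big((m^2q_{t-1})^{p_0+1}\big).
\end{equation}
Here $q_t$ is the largest absolute off-diagonal overlap up to time $t$. The sum is over lists $G$ of pairs of distinct indices with times in $[1,t]$, and $\partial G$ is the set of indices that occur an odd number of times in $G$. The part of $\partial G$ at time $t$ must equal $S$. This condition and the form of the monomial follow by changing the signs of $x_\nu$ and $h_{\nu^-}$ together.

The constants $b_{S,G}$ are bounded and independent of $\rho$. They are invariant under permutations of the replicas, performed separately at each time. When $G$ is a single pair, $b_{S,G}=\lambda^2$.

\begin{lemma}\label{apriori}
Let $1\le j\le\sqrt N$ and $\eta=\sqrt j\,N^{-1/2+\epsilon}$. With probability at least $1-\exp(-jN^\epsilon)$, $|\bar X_U|\le\eta$ for all nonempty $U$. Consider a product of $j$ factors, each an off-diagonal overlap or a nontrivial monomial $X_{a,U}$, with the monomials on distinct units. Its expectation has absolute value at most $(5\eta)^j$.
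\end{lemma}

\begin{proof}
Put $\eta'=\eta/(C'm^2)$ with $C'$ large. By Hoeffding's inequality, outside an event of probability $2^{m+1}e^{-N\eta'^2/2}\le\exp(-jN^\epsilon)$, every $\bar X_U$ is within $\eta'$ of its mean given the spins before the last time in $U$.

Apply (\ref{taylor}) with $p_0=1$. If $U$ is a pair, the term with $G=(U)$ is at most $\lambda^2q_{t-1}$. Every other term becomes a product of two overlaps when averaged over $a$. Thus $q_0\le\eta'$ and
\[
q_t\le\max\{q_{t-1},\ \lambda^2q_{t-1}+Cm^4q_{t-1}^2+\eta'\}.
\]
Since $m^4\eta'\to0$, induction gives $q_t\le2\eta'/(1-\lambda^2)$. For general $U$ we then get $|\bar X_U|\le Cm^2\eta'\le\eta$.

Suppose the product has $l\le j$ monomials. By exchangeability we may average it over all choices of distinct units. By inclusion and exclusion, the sum of the monomial part over these choices is a signed sum over permutations of the $l$ monomials, with one unrestricted sum over units for each cycle. On the event just described, a fixed point gives at most $N\eta$, and a cycle of length $c\ge2$ gives at most $N\le(N\eta)^cj^{1-c}$. The total is at most $(N\eta)^l\prod_{i<l}(1+i/j)\le(2N\eta)^l$. There are at least $(N/2)^l$ choices of units, so the expectation is at most $(4\eta)^j+\exp(-jN^\epsilon)$.
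\end{proof}

We note one consequence. Let $F$ be the density of a window, given $W$, relative to the uniform distribution. Its Fourier coefficients $\hat F(S)$ are the moments of the recorded spins, so $\E\hat F(S)^2$ is an expectation over two replicas. If $N_v=\lceil N^\gamma\rceil$ with $\gamma<1/2$, the lemma gives
\begin{equation}\label{fourier}
\sum_{S\ \text{involving $j$ units}}\E\hat F(S)^2\le\binom{N_v}{j}2^{wj}(5\eta)^j\le\big(CN^{\gamma-1/2+\epsilon}\big)^j .
\end{equation}

\subsection{Size of the cumulants}

Let $\kappa=\kappa(W)$ be the joint cumulant, given $W$, of $k\ge2$ distinct spins $x_{i_j}(t_0+t_j)$ with $0\le t_j<w$. Take a group of $k$ replicas and put $z=\sum_{r=1}^k\zeta^rx^{(r)}$, where $\zeta=e^{2\pi i/k}$. All cumulants of $z$ of order less than $k$ vanish, which gives Good's formula \cite{Good}
\begin{equation}\label{good}
\kappa=\frac1k\,\E\Big[\prod_{j=1}^kz_{i_j}(t_0+t_j)\,\Big|\,W\Big].
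\end{equation}

\begin{lemma}\label{size}
(a) For each fixed even $p$, $(\E\kappa^p)^{1/p}\le N^{-(k-1)/2+\epsilon}$.

(b) If the units $i_j$ are distinct, there is a constant $C$ independent of $\rho$ such that
\[
\limsup_N N^{k-1}\E\kappa^2\le C,\qquad
\limsup_N N^{k-1}\E[\kappa(W)^2-\kappa(W)\kappa(W^\rho)]\le C(1-\rho).
\]
\end{lemma}

\begin{proof}
Use $p$ groups of $k$ replicas, with $p=2$ in (b). By (\ref{good}), the quantity to be computed is a bounded sum of expectations of monomials on the units $i_j$, weighted by powers of $\zeta$.

\emph{Expansion.} We go backward in time. At time $t$ we condition on the earlier spins. Each unit $a$ whose monomial $X_{a,U}$ has an index at time $t$ makes a \emph{move}: we choose a list $G$ in (\ref{taylor}), replace $U$ by $U\triangle\partial G$, and acquire an overlap for each pair in $G$. The move is \emph{plain} if $G$ is the single pair $U$.

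Next we write each overlap as $N^{-1}\sum_bX_{b\nu^-}X_{b\nu'^-}$, choose a term, and multiply it into the monomial of $b$. We record this as a \emph{line} from $a$ to $b$ carrying $\{\nu,\nu'\}$. If $b$ is one of the $i_j$ or has been chosen before, the line is a \emph{link} and has weight $1/N$. Otherwise it \emph{creates} $b$. All choices of a new unit are equivalent by exchangeability, and we count them as one choice, of weight equal to the fraction of unused units. A sequence of choices, including that of the initial monomials, will be called a \emph{history}.

Let $\ell$ be the number of links and
\[
\Omega=2\ell+\#\{\text{units with a nontrivial monomial}\}+\#\{\text{overlaps not yet assigned}\}.
\]
Plain moves and creations leave $\Omega$ unchanged. Links do not decrease it, and other moves increase it. We stop a history at the end of the first time step at which $\Omega>p(k-1)$. A history then has a bounded number of links and nonplain moves. Each can be specified in $m^{O(1)}$ ways, so there are $m^{O(1)}$ histories, each of weight at most $CN^{-\ell}$.

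By Lemma \ref{apriori}, a stopped history contributes at most $N^{-\Omega/2+\epsilon}$, and the Taylor remainders are negligible for large $p_0$. The spins at time $0$ are independent and uniform, so a history that reaches time $0$ contributes only if all its monomials are trivial. Up to an error $N^{-p(k-1)/2-1/2+\epsilon}$, the result is therefore the sum of the weights of these complete histories with $2\ell\le p(k-1)$.

\emph{Cancellation.} For each group, form a graph whose nodes are pairs (unit, time). Every index $(r,t)$ of that group carried by a line from $a$ to $b$ gives an edge between $(a,t)$ and $(b,t-1)$. Shift the replicas of the group cyclically throughout the component of the first spin of $\kappa$. This gives another history with the same graphs. By the invariance of $b_{S,G}$, the weight is multiplied by $\zeta^j$, where $j$ is the number of spins of $\kappa$ in the component. These histories cancel unless $j=k$.

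We may therefore keep only the histories in which the graph of every group connects the $k$ spins. Through creation lines each node has at most one parent, and the $k$ spins have none. Hence the links must supply at least $k-1$ edges to each of the $p$ graphs. A link supplies two edges in all, so $2\ell\ge p(k-1)$. This proves (a).

\emph{Leading order.} In (b) the remaining histories have $\ell=k-1$. Their lines connect the units used, and there is one line fewer than there are units, so they form a tree. A created unit cannot be a leaf, since its monomial would never become trivial. Every line therefore separates some of the $i_j$ from the others. So it carries one index from each group, and both of its edges are needed to connect the $k$ spins.

If there are $e$ lines, it follows that all times involved are within $e+w$ of $t_0$. There are thus at most $Ce^C$ such histories, whatever $t_0$ is. All but a bounded number of their moves are plain, with factor $\lambda^2\rho$. Consequently
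\[
N^{k-1}\E[\kappa(W)\kappa(W^\rho)]=\sum_{e\ge1}a_e\rho^e+o(1),\qquad|a_e|\le Ce^C\lambda^{2e},
\]
where $a_e$ depends on $N$ but not on $\rho$. Since $\lambda<1$, this proves (b).
\end{proof}

\subsection{Derivation of the expansion}

From now on a \emph{tree} is a finite directed tree with $k$ numbered \emph{roots}, in which every leaf is a root. The other vertices are \emph{free}. For distinct units $i_1,\dots,i_k$ define
\[
P_\alpha(i_1,\dots,i_k)=\sum\ \prod_{\text{edges }b\to a\text{ of }\alpha}W_{ab}/g .
\]
Root $j$ has label $i_j$. The sum is over distinct labels for the free vertices, taken outside a given set of $o(N)$ units that contains the $i_j$. Different labelings give different monomials, so the $P_\alpha$ are orthogonal and $N^{k-1}\E P_\alpha^2\to1$.

The vertex factors will be
\begin{equation}
\theta_{p,q}=\partial_y^p\partial_s^q\log[\cosh s+\tau(y)\sinh s]\big|_{y=s=0}.
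\end{equation}
In particular $\theta_{p,0}=0$, $\theta_{0,2}=1$, $\theta_{p,1}=\tau^{(p)}(0)$ and $\theta_{1,q}=\tau'(0)\tanh^{(q)}(0)$. The last two are nonzero for odd $p$ and $q$, because for every $g\ge0$
\[
\tau'(y)=\int_0^\infty\frac{\omega\,e^{-g^2\omega^2/2}}{\sinh(\pi\omega/2)}\cos(\omega y)\,d\omega .
\]
Suppose the vertices of $\alpha$ can be given times that increase by one along each edge, with root $j$ at time $t_j$. We then put
\begin{equation}\label{coef}
c_\alpha=g^{\#\text{edges}}\prod_v\theta_{p_v,q_v},
\end{equation}
where $p_v$ is the in-degree of $v$, and $q_v$ is its out-degree, plus one if $v$ is a root. Otherwise we put $c_\alpha=0$.

\begin{proposition}\label{trees}
Let the units $i_j$ be distinct, and let ${\cal T}_D$ be finite families increasing to the set of all trees. Then $\sum_\alpha c_\alpha^2<\infty$ and
\[
\lim_{D\to\infty}\limsup_{N\to\infty}N^{k-1}\,\E\Big(\kappa-\sum_{\alpha\in{\cal T}_D}c_\alpha P_\alpha\Big)^2=0 .
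\]
\end{proposition}

\begin{proof}
Expand $\kappa$ in Hermite polynomials of $W$. In $\E[\kappa(W)\kappa(W^\rho)]$ the part of degree $j$ has the factor $\rho^j$. Lemma \ref{size}(b) with $\rho=1-1/D$ shows that degrees above $D$ contribute at most $C/D+o(1)$ to $N^{k-1}\E\kappa^2$. It remains to treat each fixed degree.

A Hermite monomial corresponds to a directed multigraph on the units. Fix its shape $\alpha$, with $e$ edges and $v$ vertices, including all $k$ roots. Let $\partial^\alpha$ differentiate once for each edge. By Gaussian integration by parts, this shape contributes at most
\begin{equation}\label{mass}
CN^{v-e-1}(\E\,\partial^\alpha\kappa)^2
\end{equation}
to $N^{k-1}\E\kappa^2$. Changing the sign of a unit other than the $i_j$ leaves $\kappa$ unchanged, so we may assume that free vertices have even degree. Components without roots then contain cycles. Hence $v-e\le j$, where $j$ is the number of components with roots.

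To calculate $\E\,\partial^\alpha\kappa$, add to $W$ a matrix $H$ supported on the edges of $\alpha$. In (\ref{annealed}) this shifts the field of unit $a$ by $\sum_bH_{ab}X_b$. By (\ref{good}), $k\,\E\,\partial^\alpha\kappa=\E\prod_BF_B$, where $B$ runs over the components and
\[
F_B=\prod_{\text{roots $l$ in }B}z_{i_l}(t_0+t_l)\ \cdot\ \partial_H^B\prod_{a\in B}\frac{\langle{\cal L}(X_a,h+\sum_bH_{ab}X_b)\rangle_Q}{\langle{\cal L}(X_a,h)\rangle_Q}\bigg|_{H=0}.
\]
Expand $F_B$ about $Q=I$ as before. Apart from a negligible remainder, we get a constant and $m^{O(1)}$ terms of size $m^{O(1)}$, each containing an overlap or a nontrivial monomial on a unit of $B$.

The constant is $\partial_H^B$ of the mean of the product of the $z$'s in the \emph{small network}, which has only the units of $B$, couplings $H$, and $\tau$ in place of $\tanh$. If $B$ has no roots, it vanishes by normalization. If $B$ has some but not all roots, it vanishes by the cyclic symmetry.

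If $j\ge2$, Lemma \ref{apriori} now gives $|\E\,\partial^\alpha\kappa|\le N^{-j/2+\epsilon}$. If $j=1$ and $\alpha$ is disconnected, it gives $N^{-1/2+\epsilon}$. In both cases (\ref{mass}) tends to zero. If $\alpha$ is connected, $\E\,\partial^\alpha\kappa$ equals the corresponding derivative in the small network, up to $o(1)$. It is at most $N^\epsilon$, so (\ref{mass}) tends to zero unless $\alpha$ is a tree.

As a formal series in $H$, the moment generating function of the small network is
\[
\exp\Big(\sum_{b\to a}\sum_tH_{ab}\,\partial_{y_{a,t+1}}\partial_{s_{b,t}}\Big)\prod_{a,t}\big[\cosh s_{a,t}+\tau(y_{a,t})\sinh s_{a,t}\big]\Big|_{y=0}.
\]
By the linked cluster theorem, its logarithm is the sum of connected diagrams on the pairs $(a,t)$, with vertex factors $\theta_{p,q}$. We need those that use each edge of $\alpha$ once. Such a diagram has $v-1$ edges, so it is connected only if every unit occurs at a single time. The coefficient of $P_\alpha$ therefore tends to (\ref{coef}). Square summability follows from Bessel's inequality and Lemma \ref{size}(b).
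\end{proof}

\section{Learning algorithm}

We prove Theorems \ref{poly} and \ref{sharp}(a) together. Choose an odd $d\ge3$ and an irrational $\gamma_0<\gamma$ as follows, and put $n=\lfloor N^{\gamma_0}\rfloor$.
\begin{itemize}
\item In the \emph{efficient case}, $d$ is the least odd integer with $(d-1)\gamma>1$, and $(d-1)\gamma_0>1$. Then $R\ge N^{2d}$.
\item In the \emph{threshold case}, $d$ is as in Theorem \ref{sharp}(a), $d\gamma_0>1$, and $\gamma_0$ is so close to $\gamma$ that $R\gg N(N/n)^{2d}$.
\end{itemize}
Until the last step we use only a set $V_0$ of $n$ visible units. The indices $a,b$ and the free labels run over the other $N'=N-n$ units, whose coupling matrix we call $W'$.

We use three tensors of cumulants of order $2d$ on distinct units of $V_0$. They are multiplied by $(N/n)^d$, and entries with a repeated unit are zero. With times counted from $t_0$, they are
\[
\Theta_0:\ (0,\dots,0),\qquad \Theta_1:\ (0,\dots,0,1),\qquad \Theta_2:\ (\underbrace{0,\dots,0}_d,\underbrace{2,\dots,2}_d).
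\]
A \emph{flattening} turns a tensor into a matrix by using $d$ of its indices for the rows. By default these are the first $d$.

We write $A\approx B$ if $\|A-B\|_F^2/N\to0$ in probability. With $T_\alpha=(N/n)^dP_\alpha$ we have $\E\|T_\alpha\|_F^2\sim N$, and Proposition \ref{trees} says that $\Theta_j\approx\sum_{\alpha\in{\cal T}_D}c_\alpha T_\alpha$. Here and below, estimates are proved for finitely many trees, and the cutoff $D$ is then allowed to grow sufficiently slowly with $N$. The algorithm does not depend on $D$.

\subsection{Trees as matrices}

Give each root weight $\gamma_0$ and each free vertex weight $1$. For a tree and a flattening, let $\omega$ be the least weight of a set of vertices that meets every path from a row root to a column root. There is a constant $\Delta>0$ such that either $|\omega-1|\ge\Delta$, or $\omega=1$ and the set is a single free vertex.

\begin{lemma}\label{norms}
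For fixed $p$, $\E\,{\rm tr}(T_\alpha T_\alpha\tp)^p\le CN^{\omega+p(1-\omega)}$. With probability tending to one,
$\|T_\alpha\|\le N^{(1-\omega)/2+\epsilon}$ and $\|T_\alpha\|_*\le N^{(1+\omega)/2+\epsilon}$.
\end{lemma}

\begin{proof}
The trace is a sum over $2p$ labeled copies of $\alpha$, in which consecutive copies share their row or column roots. A term has nonzero mean only if every edge also occurs in another copy. Call a vertex of a copy \emph{early} if its label occurs in an earlier copy and \emph{late} if it occurs in a later one. The ends of each edge are both early or both late. In each copy except the first and last, the vertices that are both early and late therefore separate the row roots from the column roots.

Let $\bar\omega$ be the total weight of $\alpha$. Each label has one first and one last occurrence, so twice the weight of the distinct labels is at most $2p\bar\omega-(2p-2)\omega$. Each term, with its prefactor, has mean $O(N^{-p(\bar\omega-1)})$. This proves the first bound, and large $p$ gives the second.

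For the third, color each unit with a random vertex of $\alpha$ and keep only the labelings that respect the colors. The average of the resulting matrix is a constant times $T_\alpha$. For each coloring the sum factorizes once the labels of a separating set are fixed. The rank is thus at most $N^\omega$, while the expected squared Frobenius norm is $O(N)$.
\end{proof}

A \emph{star} consists of one free vertex, its center, joined to the roots by disjoint paths, its \emph{legs}. Since $\theta_{2,0}=0$, we need only legs of \emph{type} $\pi=(p,q)\ne(0,0)$, which leave the center by $p$ steps against the edges and continue with $q$ steps along them. Define $v_a^\pi\in\R^n$ by $v_a^\pi(i)=\sqrt{N/n}\,P_\pi(a,i)$.

\begin{lemma}\label{paths}
In every $L^p$, $\ip{v_a^\pi}{v_b^{\pi'}}=O(n^{-1/2})$ for $a\ne b$, and $\ip{v_a^\pi}{v_a^{\pi'}}=\delta_{\pi\pi'}+O(N^{-c})$ for some $c>0$.
\end{lemma}

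\begin{proof}
By hypercontractivity it suffices to take $p=2$. The inner product is $n^{-1}\sum_iy_i$, with $y_i=NP_\pi(a,i)P_{\pi'}(b,i)$ and $\E y_i^2=O(1)$. Let $e$ be the sum of the two lengths. For $i\ne j$, a term of $\E y_iy_j$ has size $O(N^{2-e})$. Its four paths have a connected union in which every edge is repeated, so they have at most $e+1$ vertices.

If $a\ne b$, four labels are fixed and $\E y_iy_j=O(1/N)$. If $a=b$, terms of total order one arise only when the union is a tree with each edge used twice. Paths in a tree are unique, so $\E y_iy_j=\delta_{\pi\pi'}+O(n/N)$. The same expression holds for $\E y_i$.
\end{proof}

Call a matrix $A$ \emph{almost isometric} if $\delta(A)=\|A\tp A-I\|_F=o(\sqrt N)$, and let $\tilde A$ be the isometry in its polar decomposition. Comparing singular values gives $\|A-\tilde A\|_F\le\delta(A)$ and $\|A-\tilde A\|_4^2\le\delta(A)$. Hence
\begin{equation}\label{iso}
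\|AYB\tp-\tilde AY\tilde B\tp\|_F\le2\|Y\|\,(\delta(A)+\delta(B)).
\end{equation}
If $j\gamma_0>1$, the matrix with columns $v_a^{\pi_1}\otimes\dots\otimes v_a^{\pi_j}$, indexed by $a$ and finitely many types, is almost isometric in every $L^p$. This follows from Lemma \ref{paths}, since $N^2n^{-j}=o(N)$.

For a star, and for two stars with $d$ legs each whose centers are joined by an edge $b\to a$, we have respectively
\begin{equation}\label{factor}
T_\alpha\approx\sum_a\bigotimes_{j=1}^{2d}v_a^{\pi_j},\qquad
T_\alpha\approx\sum_{a,b}\frac{W_{ab}}g\bigotimes_{j\le d}v_b^{\pi_j}\otimes\bigotimes_{j>d}v_a^{\pi_j},
\end{equation}
and these also hold in mean square. To see this, let $Y$ be the right side. Then $\E\|Y\|_F^2\sim N$ by (\ref{iso}). The entries of $Y-T_\alpha$ are polynomials with nonnegative coefficients, and Gaussian moments are nonnegative. Thus $\E\|Y-T_\alpha\|_F^2\le\E\|Y\|_F^2-\E\|T_\alpha\|_F^2=o(N)$.

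\subsection{Extracting the stars}

Let $\Sigma_j$ be the part of the expansion of $\Theta_j$ that comes from stars, for $j=0,1$. The other trees together have a Frobenius norm of the same order, but their singular values are on different scales.

\begin{lemma}\label{stars}
A tree has $\omega=1$ in every flattening if and only if it is a star.
\end{lemma}

\begin{proof}
In a star, a separating set without a free vertex has weight at least $d\gamma_0>1$. Conversely, suppose that every flattening has a separating free vertex. Then any set of at most two roots is separated from any other disjoint such set by one free vertex.

A root that is not a leaf cannot be separated in this way from two roots in different branches at it. So all roots are leaves. From root $i$, walk to the first vertex $b(i)$ of degree at least three. Suppose $b(i)\ne b(i')$. Choose a root $j$ in a branch at $b(i)$ that contains neither $i$ nor $b(i')$, and choose $j'$ similarly. The paths from $i$ to $j$ and from $i'$ to $j'$ are disjoint, so no vertex separates $\{i,i'\}$ from $\{j,j'\}$. Hence all the $b(i)$ coincide.
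\end{proof}

We estimate each $\Theta_j$ from a separate third of the data. Divide the windows into batches of $2d$ and average the real part of the product in (\ref{good}), with the same normalization. This gives an unbiased estimate $\hat\Theta_j$. In the efficient case $\E\|\hat\Theta_j-\Theta_j\|_F^2\le CN^{2d}/R$, so $\hat\Theta_j\approx\Theta_j$.

In the threshold case the noise is much larger, and we bound it one direction at a time. For a fixed tensor $Z$, $\ip{\hat\Theta_j-\Theta_j}{Z}$ is $(N/n)^d$ times a centered average of order $R$ independent variables. Each is bounded by $Cn^d\|Z\|_F$. Each is also a polynomial of degree $2d$, with $L^2$ norm at most $C\|Z\|_F$ under the uniform distribution. By (\ref{fourier}), the density $F$ has $L^2$ norm at most $2$ with probability tending to one. For such $W$, Cauchy--Schwarz and hypercontractivity give
\begin{equation}\label{noise}
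\E\big[\ip{\hat\Theta_j-\Theta_j}{Z}^2\,\big|\,W\big]\le C(N/n)^{2d}\,\|Z\|_F^2/R .
\end{equation}

Let $\cal C$ be the convex set of tensors all of whose flattenings satisfy $\|Z\|\le N^{\Delta/4}$ and $\|Z\|_*\le N^{1+\Delta/4}$. By Lemmas \ref{norms} and \ref{stars}, with probability tending to one $\Sigma_j\in\cal C$, and
\begin{equation}\label{junk}
\sup_{Z\in\cal C}|\ip{T_\alpha}{Z}|\le N^{1-\Delta/4+\epsilon}\qquad\text{if $\alpha$ is not a star.}
\end{equation}
In the efficient case, let $\hat\Sigma_j$ be the point of $\cal C$ nearest to $\hat\Theta_j$. This projection, like those below, is a convex program of polynomial size, and inverse polynomial precision suffices.

In the threshold case we use a finite subset ${\cal C}'$ of $\cal C$ instead. Take all sums of at most $N\log N$ rank-one tensors whose factors have entries in $N^{-3}\mathbb Z\cap[-N,N]$. Project them onto $\cal C$ and keep the results of norm at most $C_0\sqrt N$, where $C_0^2>\sum_\alpha c_\alpha^2$ for both $j$. Then $H=\log|{\cal C}'|\le nN^{1+\epsilon}$. By (\ref{noise}) and Bernstein's inequality,
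\[
\max_{Z\in{\cal C}'}|\ip{\hat\Theta_j-\Theta_j}{Z}|\le C\sqrt N\Big(\frac Nn\Big)^d\Big(\sqrt{\frac HR}+\frac{n^dH}R\Big)
\le N^{1/2+2\epsilon}\Big(\sqrt n+\frac{n^{2d+1}}{N^d}\Big).
\]
This is $o(N)$ because $\gamma_0<1/2$.

In both cases the set contains a point $Z_0\approx\Sigma_j$; for ${\cal C}'$ this follows from (\ref{factor}). The nearest point satisfies
\begin{equation}\label{ls}
\|\hat\Sigma_j-Z_0\|_F^2\le2\ip{\hat\Theta_j-Z_0}{\hat\Sigma_j-Z_0}.
\end{equation}
By (\ref{junk}) and the noise bounds, the right side is at most $o(N)+o(\sqrt N)\|\hat\Sigma_j-Z_0\|_F$. Hence $\hat\Sigma_j\approx\Sigma_j$.

\subsection{Finding the units}

Each unit is the center of many stars, at many different times. We now cancel all except those centered at time $0$.

Let $e_{pq}$ be an orthonormal basis indexed by the leg types. The coefficients of the stars in $\Theta_j$ form a tensor $\vartheta_j$ in this basis, of norm less than $C_0$. In (\ref{coef}) a leg contributes $\lambda^q$ if $p=0$ and $\lambda^{p+q}/\tau'(0)$ otherwise. The center contributes zero unless some edge leaves it. Define a unit vector $f$ and a number $\beta>0$ by
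\[
\beta f=\sum_{p\ge1}\frac{\lambda^{2p}}{\tau'(0)}\,e_{pp},
\]
and let $S$ be the isometry $e_{pq}\mapsto e_{p,q+1}$, acting on the last factor of a tensor. Then
\begin{equation}\label{key}
\vartheta_1=\lambda S\vartheta_0+c_1\,f^{\otimes(2d-1)}\otimes e_{01},\qquad c_1=\lambda\,\theta_{2d-1,1}\,\beta^{2d-1}\ne0 .
\end{equation}
To check this, consider the last leg of a star in $\Theta_1$. If it has $q=0$, the center is later than all roots and has no outgoing edge. If its type is $(0,1)$, the center is at time $0$ and the other legs have types $(p,p)$, which gives the second term. In all other cases, deleting its last edge gives a star of $\Theta_0$ and removes a factor $\lambda$.

Put
\[
\phi_a=\sum_{p\le D}\ip f{e_{pp}}\,v_a^{(p,p)},\qquad u_a=v_a^{(0,1)} .
\]
The vector $u_a$ is proportional to the couplings from $a$ to $V_0$. By Proposition \ref{trees} with $k=2$, $\phi_a$ is asymptotically the normalized vector of equal-time covariances between $a$ and the units of $V_0$. It is the profile mentioned in the Introduction. Let $\Phi$ and $\Psi$ be the almost isometric matrices with columns $\phi_a^{\otimes d}$ and $u_a^{\otimes d}$.

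By (\ref{iso}) and (\ref{factor}), $\Sigma_j\approx\tilde A(I\otimes\vartheta_j)\tilde A\tp$, where the columns of $A$ are the products of $d$ leg vectors with a common center. So we may truncate the singular values of $\hat\Sigma_j$ at $C_0$ and still have $\hat\Sigma_j\approx\Sigma_j$. After this, the relation $\approx$ is preserved under products. The range of $S$ is orthogonal to $e_{01}$, so (\ref{key}) gives
\begin{equation}\label{G}
G:=c_1^{-2}\big(\hat\Sigma_1\hat\Sigma_1\tp-\lambda^2\hat\Sigma_0\hat\Sigma_0\tp\big)\approx\Phi\Phi\tp=\sum_a\phi_a^{\otimes2d}.
\end{equation}

\begin{lemma}\label{decomp}
From $G$ one can find unit vectors $\hat\phi_a$ such that, after a permutation and sign changes, $\sum_a\|\hat\phi_a-\phi_a\|^2=o(N)$ in probability. In the efficient case this takes polynomial time.
\end{lemma}

\begin{proof}
\emph{Threshold case.} We first show that, uniformly over unit vectors $y$,
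\begin{equation}\label{inj}
\sum_a\ip{\phi_a}y^{2d}\le(1+o(1))\max_a\ip{\phi_a}y^{2d-2}+o(1).
\end{equation}
Separating the last edge of each path gives $\phi_a=n^{-1/2}ZBe_a$. Here $Z$ is an $n\times N'$ standard Gaussian matrix and $B$ is a sum of path matrices in $W'$, independent of $Z$. The proof of Lemma \ref{norms}, with all weights equal to one, gives $\|B\|\le N^\epsilon$.

Let $p=2/\gamma_0<2d$. For fixed $y$, the $\ell^p$ norm of $(\ip{\phi_a}y)_a$ has conditional mean at most $C\|B\|N^{1/p}n^{-1/2}\le C\|B\|$. It is $\|B\|n^{-1/2}$-Lipschitz in $Z$. Gaussian concentration and a $1/2$-net of size $5^n$ bound it by $C\|B\|$ for all $y$. So the terms with $|\ip{\phi_a}y|\le n^{-1/(4p)}$ contribute $o(1)$ to (\ref{inj}). There are at most $n^{1/3}$ others. By Lemma \ref{paths} and a union bound over pairs, the Gram matrix of their $\phi_a$ is within $o(1)$ of $I$ in operator norm. This proves (\ref{inj}).

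Now choose $N'$ unit vectors minimizing $\|G-\sum_b\hat\phi_b^{\otimes2d}\|_F$. Then $\sum_b\hat\phi_b^{\otimes2d}\approx\sum_a\phi_a^{\otimes2d}$. Both $\sum_{a,b}\ip{\phi_a}{\hat\phi_b}^{2d}$ and $\sum_{b,b'}\ip{\hat\phi_b}{\hat\phi_{b'}}^{2d}$ are therefore $N+o(N)$. By the first relation and (\ref{inj}), all but $o(N)$ of the $\hat\phi_b$ are within $o(1)$ of some $\pm\phi_a$. By the second, only $o(N)$ pairs are near the same one.

\emph{Efficient case: raising the order.} Here $(d-1)\gamma_0>1$, so there are orthonormal $\chi_a$ with $\sum_a\|\chi_a-\phi_a^{\otimes(d-1)}\|^2=o(N)$. We may normalize the $\phi_a$. Regard $G$ as a map from $d-1$ indices to $d+1$ indices and truncate its singular values at $1$. By (\ref{iso}) the result is $Y+E$, where $E\approx0$ and $Y=\sum_a(\phi_a^{\otimes2}\otimes\chi_a)\chi_a\tp$.

Apply this map $d-1$ times, each time to the last $d-1$ indices. Replace the factors $Y+E$ by $Y$ one at a time, starting with the first applied. Each replacement costs at most $\|E\|_F$, since $\sum_a\|E\chi_a\|^2\le\|E\|_F^2$ and the later factors are contractions. We obtain a tensor $T\approx\sum_a\chi_a^{\otimes4}$.

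Project $T$ onto the convex set of symmetric 4-tensors that have operator norm at most $1$ as maps from three factors to one. Write the result as $T=\sum_a\chi_a^{\otimes4}+E'$, and put $e_a=\|E'(\chi_a,\cdot,\cdot,\cdot)\|_F$. Then $\sum_ae_a^2\le\|E'\|_F^2=o(N)$. Fix a small absolute constant $r$ and a constant $\delta\ll r^2$. Call $a$ \emph{good} if $e_a\le\delta^2$. All but $o(N)$ units are good.

\emph{Efficient case: candidates.} Contract two factors of $T$ with a standard Gaussian matrix. For each $a$ the result is $z(\chi_a\chi_a\tp+O(e_a))$, with $z$ standard normal, plus an independent Gaussian matrix series with variance parameter at most $1$. In dimension $D_0$, such a series has norm above $t$ with probability at most $2D_0e^{-t^2/2}$ \cite{Tropp}. Since $z\ge C\sqrt{\log N}$ with probability $N^{-O(1)}$, polynomially many trials produce a top eigenvector within $\delta$ of $\pm\chi_a$ for every good $a$.

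Refine each eigenvector by $\lceil\log_2N\rceil$ normalized iterations of $\psi\mapsto T(\psi,\psi,\psi,\cdot)$. A distance $x\le r$ from $\pm\chi_a$, with $a$ good, becomes at most $C(e_a+x^3)$. Indeed, in the expansion about $\chi_a$ every term of $E'$ containing $\chi_a$ is $O(e_a)$, and the remaining one is at most $2x^3$. The final distance is thus at most $Ce_a+1/N$. Keep the final vector $\psi$ if it has moved by at most $2\delta$ and $\ip T{\psi^{\otimes4}}\ge1-\delta$. Every good $a$ has a kept candidate.

\emph{Efficient case: selection.} Go through the candidates, accepting one if its projection on the span of those already accepted has norm at most $\delta$. At most one accepted vector is within $r/2$ of each $\pm\chi_a$. If $a$ is good, that vector started within $r$ and so is within $Ce_a+1/N$. We then say that $a$ is \emph{found}.

An accepted $\psi$ that is farther than $r/2$ from all $\pm\chi_a$ has $\sum_a\ip\psi{\chi_a}^4\le1-r^2/8$. Its Gram--Schmidt orthonormalization $\psi'$ is within $2\delta$ of it, so $\ip{E'}{\psi'^{\otimes4}}\ge r^2/16$. By Bessel's inequality there are only $o(N)$ such vectors.

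The dimension of the final span therefore exceeds the number of found units by $o(N)$. The squared projections of the found $\chi_a$ on this span add up to their number minus $o(N)$. So those of the other $\chi_a$ add up to $o(N)$. A good $a$ that is not found has projection at least $\delta/2$, since its candidate was rejected. Hence all but $o(N)$ units are found.

Discard or add vectors arbitrarily to get exactly $N'$. Take for $\hat\phi_a$ the top left singular vector of each, regarded as an $n\times n^{d-2}$ matrix.
\end{proof}

We suppress the permutation and the signs from now on. Since $d$ is odd, a sign change of $\hat\phi_a$ will act on the estimate exactly as a sign change of unit $a$.

Form the matrix with columns $\hat\phi_a^{\otimes d}$ and truncate its singular values at $1$. This gives $\hat\Phi\approx\Phi$. No star of $\Theta_0$ centered at time $0$ has an outgoing edge, so contracting $\vartheta_0$ with $f$ gives zero. By (\ref{key}), $c_1^{-1}\hat\Sigma_1\tp\hat\Phi$ is then $\approx$ the matrix with columns $\phi_a^{\otimes(d-1)}\otimes u_a$. Contract column $a$ with $\hat\phi_a^{\otimes(d-1)}$ and normalize. This gives $\hat u_a$ with $\sum_a\|\hat u_a-u_a\|^2=o(N)$, and from these we form $\hat\Psi\approx\Psi$ with $\|\hat\Psi\|\le1$. Both $\|\hat\Phi-\Phi\|_4^4$ and $\|\hat\Psi-\Psi\|_4^4$ are $o(N)$, by comparison with $\tilde\Phi$ and $\tilde\Psi$.

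\subsection{Finding the couplings}

The learning rule is
\begin{equation}\label{rule}
\hat W'=c_2^{-1}\,\hat\Psi\tp\hat\Theta_2\tp\hat\Phi,\qquad c_2=\theta_{d,1}\,\theta_{1,d}\,(\lambda\beta)^d\ne0,
\end{equation}
followed by truncation of the singular values at $3g$. We show that $\hat W'\approx W'$.

The sampling noise is negligible in the efficient case. In the threshold case, $\hat\Theta_2$ is independent of $\hat\Phi$ and $\hat\Psi$ given $W$. By (\ref{noise}), the total noise variance in (\ref{rule}) is at most $CN^2(N/n)^{2d}/R=o(N)$. This step fixes the exponent in Theorem \ref{sharp}(a).

Since $\hat\Phi$ and $\hat\Psi$ are contractions, we can treat the trees in $\Theta_2$ one at a time. By Lemma \ref{norms}, a tree with $\omega>1$ contributes at most $C\sqrt N\|T_\alpha\|=o(\sqrt N)$ in Frobenius norm. A tree with $\omega<1$ contributes $o(N)$ in nuclear norm.

Suppose $\omega=1$. Then $\E\|T_\alpha\|_4^4=O(N)$, so $\hat\Phi\tp T_\alpha\approx\Phi\tp T_\alpha$. Moreover $\|\Phi\tp T_\alpha\|_F^2=\ip{\Phi\Phi\tp}{T_\alpha T_\alpha\tp}$. By (\ref{factor}), its mean is, up to $o(N)$, a combination of the sums
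\begin{equation}\label{triple}
\sum_{{\bf i},{\bf i}',{\bf j}}\E\,T_{\alpha'}({\bf i},{\bf i}')\,T_\alpha({\bf i},{\bf j})\,T_\alpha({\bf i}',{\bf j}),
\end{equation}
where $\alpha'$ is a star with legs of types $(p,p)$. The $3d$ root labels are distinct, and each edge must belong to exactly two of the three trees. A pattern whose union has $v$ vertices and $e$ edges contributes $O(N^{v-e})$. This is $O(1)$ unless the union is a tree.

Suppose it is a tree, and let $b$ be the center of $\alpha'$. By uniqueness of paths, the legs from $b$ to $\bf i$ belong to the first copy of $\alpha$, and hence not to the second. The second copy is connected and contains $b$ and $\bf j$. So no root in $\bf j$ lies in a branch at $b$ that contains a root in $\bf i$.

We conclude that $\hat\Phi\tp T_\alpha\approx0$ unless the first $d$ roots hang from one free vertex $b$ by unbranched legs of types $(p,p)$. In the same way, $T_\alpha\hat\Psi\approx0$ unless the last $d$ roots hang from one free vertex $a$ by legs of type $(0,1)$. If both conditions hold and $c_\alpha\ne0$, then $b$ is at time $0$, $a$ is at time $1$, and the rest of $\alpha$ is a path between them. Every free vertex needs an outgoing edge, so the path is directed from $b$ to $a$. It is therefore a single edge.

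By (\ref{coef}), (\ref{iso}) and (\ref{factor}), the sum of these trees is $\approx c_2\tilde\Phi\,{W'}\tp\tilde\Psi\tp$. Before truncation, (\ref{rule}) is thus $\approx W'+Y$ with $\|Y\|_*=o(N)$. Truncation is projection onto the set $\{\|Z\|\le3g\}$, which contains $W'$ with probability tending to one. On this set $\ip YZ=o(N)$, and the argument of (\ref{ls}) gives $\hat W'\approx W'$.

It remains to decide which of the reconstructed units are the other visible ones. For each visible $j\notin V_0$, normalize its vector of empirical equal-time covariances with $V_0$. Since $R\gg N$, this is within $o(1)$ of $\phi_j$ in probability. Match $j$ to the nearest $\pm\hat\phi_a$, resolving conflicts arbitrarily, and declare the unmatched units hidden. Set the diagonal and the rows and columns of $V_0$ to zero, and truncate all entries at $\pm C_1/\sqrt N$.

By symmetry, we may regard the visible units outside $V_0$ as a uniformly random subset, drawn after $\hat W'$ has been computed. Markov's inequality then shows that, with the correct matching, the error in each of the four blocks is $o(1)$ relative to that block. The $\phi_a$ are pairwise nearly orthogonal, so each badly estimated $\hat\phi_a$ can be close to at most one of them. Hence only $o(N_v)$ visible units are mismatched. Since $n=o(N_v)$ and $N_v\le N_h$, the mismatched and omitted units affect a vanishing fraction of each block, and the truncation makes their contribution negligible. The relative error due to the truncation itself is below $\varepsilon_0/2$ for large $C_1$. This proves Theorems \ref{poly} and \ref{sharp}(a).

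\subsection{Learning from a single run}

\begin{proposition}
If $g\le1/3$, Theorems \ref{poly} and \ref{sharp}(a) also hold with the $R$ independent windows replaced by one run of length $O(R\log^2N)$, from any initial state.
\end{proposition}

\begin{proof}
Let $P$ be the transition operator. Let $\partial_a\psi$ be half the difference between the values of $\psi$ at $x_a=1$ and $x_a=-1$, and put $\Gamma(\psi)=\max_x\|\nabla\psi(x)\|$. Fix $x$ and move $x_a$ continuously toward $-x_a$, through a distance $s\in[0,2]$. Let $h^s$ be the resulting field and $\E_s$ the mean over the next state. Then
\[
\partial_aP\psi(x)=\frac12\int_0^2\sum_bW_{ba}\,{\rm sech}^2(h_b^s)\,\E_s[\partial_b\psi]\,ds .
\]
We have $|{\rm sech}^2h_b^s-{\rm sech}^2h_b^0|\le s|W_{ba}|$. Since $(\log\cosh)''\le1$, the density of $\E_s$ relative to $\E_0$ has second moment at most $e^{4c}$, where $c$ is the largest squared norm of a row or column of $W$. The matrix $(W_{ba}^2)$ has norm at most $c$. The Cauchy--Schwarz and Minkowski inequalities now give
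\[
\Gamma(P\psi)\le e^{2c}(\|W\|+c)\,\Gamma(\psi).
\]
The factor tends in probability to $e^{2g^2}(2g+g^2)<0.98$. After $t$ steps, the laws from any two initial states are therefore within $2N^{3/2}(0.98)^t$ in total variation. Windows separated by $t_0=\lceil\log^2N\rceil$ steps are jointly within $o(1)$ of independent ones.
\end{proof}

\section{Limits on learning}

We now prove Theorem \ref{sharp}(b). Put $b=\lceil1/\gamma\rceil$, so that $(2b-2)\gamma<2$. The cumulants of order below $2b$ are too few to determine $N^2$ couplings, and we show that the higher ones are too small to supply the rest.

Let $\cal S$ list the cumulants of at most $2b-2$ distinct spins of a window, rounded to precision $N^{-A}$ for a large constant $A$. Its entropy is $O(N_v^{2b-2}\log N)=o(N^2)$.

Each moment $\hat F(S)$ is a sum, over the partitions of $S$, of products of cumulants. Only blocks of even size occur, because of the symmetry $x\to-x$. Define $\tilde F$ by keeping the Fourier coefficients with $|S|\le D$, omitting the partitions with a block of size at least $2b$, and using the rounded cumulants. Then $\tilde F$ depends only on $\cal S$.

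By Lemma \ref{size}(a) and H\"older's inequality, the partitions with block sizes $k_1,k_2,\dots$ contribute at most $N^\epsilon\prod_iN_v^{k_i}N^{1-k_i}$ to the expected squared $L^2$ norm. Each factor decreases with $k_i$ and is at most $N_v^2/N=O(N^{2\gamma-1})$. By (\ref{fourier}), the coefficients with $|S|>D$ are negligible for a large constant $D$. So is the rounding, for large $A$. Therefore
\begin{equation}\label{close}
\E\|F-\tilde F\|_{L^2}^2\le N^\epsilon N_v^{2b}N^{1-2b}.
\end{equation}

The same bounds and hypercontractivity give $\E\|\tilde F-1\|_{L^p}^p\le N^{-cp}$ for every fixed $p$, with $c>0$ independent of $p$. Put $F^+=\max(\tilde F,1/2)$. Since $(F^+-\tilde F)^2\le2^p|\tilde F-1|^p$ for $p\ge2$, the bound (\ref{close}) also holds for $F^+$. Let $q_{\cal S}$ be the distribution with density proportional to $F^+$, and $p_W$ the true distribution of a window. Using $\log y\le y-1$ twice, with integrals over the uniform distribution,
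\[
{\rm KL}(p_W\|q_{\cal S})\le\int\Big(F\log\frac F{F^+}-F+F^+\Big)\le\int\frac{(F-F^+)^2}{F^+}\le2\|F-F^+\|_{L^2}^2 .
\]
The mutual information between $W$ and the data is thus at most
\[
H({\cal S})+R\,\E\,{\rm KL}(p_W\|q_{\cal S})\le o(N^2)+CN^{\xi+1-2b(1-\gamma)+\epsilon}=o(N^2).
\]
Revealing the best relabeling adds only $O(N\log N)$. So the relabeled estimate $\hat M$ has mutual information $I=o(N^2)$ with $M$. The Gaussian distribution maximizes entropy at a given variance, which gives
\[
\E\|\hat M-M\|_F^2\ge e^{-2I/N_h^2}\,\E\|M\|_F^2 .
\]
This completes the proof.

\section{Discussion}

We have shown that, in the Gaussian ensemble without biases, a polynomially small fraction of the units carries enough information to reconstruct the whole network in mean square, and that the reconstruction takes polynomial time. The hidden states are never inferred, so the sum over hidden histories in the likelihood does not arise. The direction of time does the essential work. It gives the cancellation in (\ref{G}), and it ensures that the only path between two probed units that survives in (\ref{rule}) is the direct connection.

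The exponent has a simple interpretation. To distinguish $N$ units, a probe must be a product of $d$ visible spins with $N_v^d\gg N$, and the spin-flip symmetry makes our $d$ odd. A coupling is measured with two probes. Each of their $2d$ spins costs a factor $N/N_v$ in data, and resolving a quantity of size $N^{-1/2}$ costs another factor $N$. The jumps occur because $d$ is an integer. The lower bound shows that the large amount of data required is a property of the problem, so the pessimism of \cite{TH} remains justified for practical purposes when $\gamma$ is small.

Several questions remain open. Our two exponents differ, by $2(1-\gamma)$ or $4(1-\gamma)$, at the values of $\gamma<1/2$ outside the intervals we have described, and we have not determined the exponent for $\gamma\ge1/2$. We do not know whether the threshold can be reached in polynomial time. The lower bound is proved for windows of fixed length, and the extension of the learning results to a single run only for $g\le1/3$. It would also be useful to allow biases and separate excitatory and inhibitory populations, as one must for cortical data.

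\begin{thebibliography}{99}

\bibitem{TH} J. Tyrcha and J. Hertz, \emph{Network inference with hidden units}, Math. Biosci. Eng., \textbf{11} (2014), 149; arXiv:1301.7274.

\bibitem{RH} Y. Roudi and J. Hertz, \emph{Mean field theory for nonequilibrium network reconstruction}, Phys. Rev. Lett., \textbf{106} (2011), 048702.

\bibitem{MS} M. M\'ezard and J. Sakellariou, \emph{Exact mean-field inference in asymmetric kinetic Ising systems}, J. Stat. Mech. (2011), L07001.

\bibitem{DR} B. Dunn and Y. Roudi, \emph{Learning and inference in a nonequilibrium Ising model with hidden nodes}, Phys. Rev. E, \textbf{87} (2013), 022127.

\bibitem{BHTR} C. Battistin, J. Hertz, J. Tyrcha, and Y. Roudi, \emph{Belief propagation and replicas for inference and learning in a kinetic Ising model with hidden spins}, J. Stat. Mech. (2015), P05021.

\bibitem{BO} L. Bachschmid-Romano and M. Opper, \emph{Inferring hidden states in a random kinetic Ising model: replica analysis}, J. Stat. Mech. (2014), P06013.

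\bibitem{DB} B. Dunn and C. Battistin, \emph{The appropriateness of ignorance in the inverse kinetic Ising model}, arXiv:1612.06185.

\bibitem{Brinkman} B. Brinkman, F. Rieke, E. Shea-Brown, and M. Buice, \emph{Predicting how and when hidden neurons skew measured synaptic interactions}, arXiv:1702.00865.

\bibitem{BKM} G. Bresler, F. Koehler, A. Moitra, and E. Mossel, \emph{Learning restricted Boltzmann machines via influence maximization}, arXiv:1805.10262.

\bibitem{GMM} J. Gaitonde, A. Moitra, and E. Mossel, \emph{Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics}, arXiv:2409.05284.

\bibitem{JHR} S. Jovanovi\'c, J. Hertz, and S. Rotter, \emph{Cumulants of Hawkes point processes}, Phys. Rev. E, \textbf{91} (2015), 042802.

\bibitem{Ocker} G. Ocker, K. Josi\'c, E. Shea-Brown, and M. Buice, \emph{Linking structure and activity in nonlinear spiking networks}, PLoS Comput. Biol., \textbf{13} (2017), e1005583.

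\bibitem{Clark} D. G. Clark, \emph{Linear equivalence of nonlinear recurrent neural networks}, arXiv:2604.23489.

\bibitem{WM} A. J. Wakhloo and S. Mizera, \emph{Connectivity from activity in spiking neural networks}, arXiv:2611.21592.

\bibitem{DPR} P. Del Moral, F. Patras, and S. Rubenthaler, \emph{Tree based functional expansions for Feynman--Kac particle models}, Ann. Appl. Probab., \textbf{19} (2009), 778--825.

\bibitem{JP} C. Jones and L. Pesenti, \emph{Fourier analysis of iterative algorithms}, arXiv:2404.07881.

\bibitem{AMP} K. Ahn, D. Medarametla, and A. Potechin, \emph{Graph matrices: norm bounds and applications}, arXiv:1604.03423.

\bibitem{FOOBI} L. De Lathauwer, J. Castaing, and J.-F. Cardoso, \emph{Fourth-order cumulant-based blind identification of underdetermined mixtures}, IEEE Trans. Signal Process., \textbf{55} (2007), 2965--2973.

\bibitem{MSS} T. Ma, J. Shi, and D. Steurer, \emph{Polynomial-time tensor decompositions with sum-of-squares}, Proc. FOCS (2016).

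\bibitem{SS} T. Schramm and D. Steurer, \emph{Fast and robust tensor decomposition with applications to dictionary learning}, Proc. COLT (2017); arXiv:1706.08672.

\bibitem{HSS} S. Hopkins, T. Schramm, and J. Shi, \emph{A robust spectral algorithm for overcomplete tensor decomposition}, Proc. COLT (2019).

\bibitem{OD} R. O'Donnell, ``Analysis of Boolean Functions,'' chaps. 9 and 11, Cambridge Univ. Press, 2014.

\bibitem{Good} I. J. Good, \emph{A new formula for cumulants}, Math. Proc. Cambridge Philos. Soc., \textbf{78} (1975), 333--337.

\bibitem{Tropp} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math., \textbf{12} (2012), 389--434.

\end{thebibliography}
\end{document}
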